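# Minimal-Cost Intervention is NP-Complete: A Short Proof with Unit Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chen, Chen, Dong and Huang that **Minimal-Cost Intervention** is NP-complete. The task is to delete a cheapest set of edges from a causal graph so that the proxies no longer influence the target, while every essential variable stays dependent on it. First, we prove NP-completeness with a three-layer graph, when the number of essential variables is unrestricted. Next, by an independent reduction, we prove it for one proxy, one essential variable, and *all costs equal to 1*. In both reductions the optimum is exactly the Set Cover optimum plus a known number, so no infinite costs, rescaling or error estimates are needed. Finally, we recover the chain of reductions stated in the original paper.

## 1 Introduction

A model that helps decide on loans or insurance can discriminate through variables that merely hint at a protected attribute. Kilbertus et al. [7] describe this effect in terms of paths in a causal graph. Building on that view, Chen, Chen, Dong and Huang [2] propose to repair the graph by deleting edges at minimum cost, while keeping the target dependent on a set $\mathbf U$ of essential variables. Their main theorem is that this problem is NP-complete when $\mathbf U\neq\emptyset$. Their proof passes from Set Cover through two auxiliary cut problems and produces instances with one proxy and one essential variable. It uses three scales of cost: unit, large and infinite.

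In this work, we prove the theorem with a single scale. Suppose that a path of two edges leads from a proxy to a node that must reach the target. Every solution has to delete one of the two edges. We let the position of the deletion record a choice, and we add its unavoidable cost to the budget. The gadget costs that earlier proofs have to make negligible then sum to a constant.

We begin with the earlier proofs and a precise statement of the problem. Section 4 gives the quickest route to NP-completeness for $\mathbf U\ne\emptyset$. Section 5, which does not depend on Section 4, proves the theorem at full strength and with unit costs. The only outside result we use is the NP-completeness of Set Cover.

## 2 Background

### 2.1 Hardness: from Set Cover to Preserving Cuts

Why is a cut hard to find once a connection has to survive? For node cuts, Duan and Xu [5] answer this with one gadget for each element of a Set Cover instance. A gadget has one branch for each set containing the element. The gadgets are placed in series, so a surviving path selects a cover. Cutting the unused branches has a cost that varies with the cover, and [5] multiplies the set weights by a large factor to dominate it. A directed edge version, with additional edges of infinite cost, appears in [4, Theorem 2.4]. The proof in [2] adapts [5] in a similar way, and [1] uses a related construction for secluded paths.

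More recently, Duan [3] treats planar acyclic graphs. That reduction uses free gates, prohibitively expensive connectors and node splitting, followed by rescaling if costs must be positive. The same paper also outlines an embedding of the minimum-label path problem, which uses large costs and relies on the known hardness of that problem. The planarity and inapproximability results in these works go beyond the theorem of [2], and we do not address them.

### 2.2 Constant Costs for Gadgets

The reduction in Section 4 has no series of gadgets. It uses the fact that a common cause is enough to create dependence. The reduction in Section 5 keeps the serial arrangement, which is due to [5]. Our change is to join the proxy directly to every branch. Each branch then costs one deletion whether or not it is used, and the analysis becomes a count of edge-disjoint paths.

Bounding a cut by disjoint paths is the easy half of Menger's theorem. Recording a choice by the place where a path is cut is also a familiar device; see for example [8, Section 4.2].

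## 3 Minimal-Cost Intervention as a Graph Problem

### 3.1 Problem Statement

Following [2], an instance is a tuple $(\mathcal G,T,\mathbf P,\mathbf U)$ with

- $\mathcal G$: a directed acyclic graph (DAG) with a cost $\varphi(e)\in\mathbb Q\cup\{\infty\}$ on each edge;
- $T$: the target node;
- $\mathbf P$, $\mathbf U$: disjoint sets of proxies and essential variables, not containing $T$.

As in [2], dependence means d-connection with no conditioning. That is, two nodes are *dependent* if they are joined by a simple path, with edges in either direction, that has no collider $\to\cdot\leftarrow$.

**Definition 1** (feasible set)**.** *An edge set $\mathbf Z$ is feasible if*

1. *no proxy is dependent on $T$ once $\mathbf Z$ and all edges entering $\mathbf P$ are deleted, and*
2. *every $U\in\mathbf U$ is dependent on $T$ in $\mathcal G-\mathbf Z$.*

We consider the following decision problems.

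**MIN-COST INTERVENTION**: given an instance and a budget $B$, is there a feasible $\mathbf Z$ with $\varphi(\mathbf Z)=\sum_{e\in\mathbf Z}\varphi(e)\le B$?

**SET-COVER**: given a family $\mathcal F$ of $m$ sets with union $\{1,\dots,n\}$, $n\ge1$, positive integer weights $W(A)$ and a budget $k$, is there a subfamily $K$ with the same union (a *cover*) and total weight $W(K)\le k$?

SET-COVER is NP-complete even when all weights are 1 [6]. The formulation in [2] allows arbitrary integer weights. This is no more general, since sets of nonpositive weight can be selected in advance. We write $\tau$ for the least weight of a cover.

### 3.2 Dependency and Reachability

We say that $X$ *reaches* $Y$, or is an *ancestor* of $Y$, if there is a directed path from $X$ to $Y$, possibly of length zero. The next fact is standard and also underlies [2]. We prove it for completeness.

**Lemma 1.** *An edge set $\mathbf Z$ is feasible iff, in $\mathcal G-\mathbf Z$,*

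*(a) no proxy reaches $T$, and*

*(b) every $U\in\mathbf U$ has a common ancestor with $T$.*

*Proof.* A path without colliders has the form $X\leftarrow\cdots\leftarrow C\to\cdots\to Y$, where either side may be empty, so its ends have a common ancestor. Conversely, let $C$ be the last common ancestor of $X$ and $Y$ in a topological order. Directed paths from $C$ to $X$ and to $Y$ meet only at $C$, so they form a simple path without colliders. Thus condition 2 is (b).

After the edges entering $\mathbf P$ are deleted, each proxy is its own only ancestor. So condition 1 says that no proxy reaches $T$ in that graph. This is equivalent to (a), because a directed path from $\mathbf P$ to $T$, restarted at its last proxy, uses no edge entering $\mathbf P$. □

**Corollary 1.** *MIN-COST INTERVENTION is in NP.*

*Proof.* Given $\mathbf Z$, add up its costs and check (a) and (b) by backward searches from $T$ and from each $U\in\mathbf U$. □

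## 4 Three Layers for $\mathbf U\neq\emptyset$

When many essential variables are allowed, it is enough to add two nodes to the incidence graph of the set system.

**Theorem 1.** *MIN-COST INTERVENTION with $\mathbf U\ne\emptyset$ of unrestricted size is NP-complete, even with one proxy, costs in $\{1,2\}$, and no directed path of more than two edges.*

*Proof.* Given a SET-COVER instance, take a proxy $P$, a target $T$, a node for each set $A\in\mathcal F$, and an essential variable for each element $i$. The edges, labelled by their costs, are

$$P\xrightarrow{\;1+W(A)\;}A,\qquad A\xrightarrow{\;1\;}T,\qquad A\xrightarrow{\;1\;}i\quad(i\in A).$$

We show that the optimum is $m+\tau$.

Given a cover $K$, delete $P\to A$ for $A\in K$ and $A\to T$ for $A\notin K$. This costs $m+W(K)$ and breaks every directed path from $P$ to $T$. Every element still shares a parent with $T$, so the deletion is feasible.

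Given a feasible $\mathbf Z$, let $K$ consist of the sets whose edge to $T$ survives. Then $\mathbf Z$ contains $A\to T$ for $A\notin K$, and by (a) it contains $P\to A$ for $A\in K$. Hence $\varphi(\mathbf Z)\ge m+W(K)$. The only remaining ancestors of $T$ are the members of $K$ and the sink $T$ itself, so (b) says that $K$ is a cover.

Take $W\equiv1$ and $B=m+k$, and apply Corollary 1. □

## 5 NP-Completeness for $|\mathbf U|=1$

We now prove the theorem at full strength.

**Theorem 2.** *MIN-COST INTERVENTION is NP-complete, even with one proxy, one essential variable that has no parents, and all costs equal to 1.*

*Proof.* Given a SET-COVER instance, take the following nodes:

- a proxy $P$, and a node for each set $A\in\mathcal F$;
- nodes $c_0,\dots,c_n$, where $U=c_0$ is the essential variable and $T=c_n$ is the target;
- a node $x_{iA}$ for each of the $N=\sum_{A\in\mathcal F}|A|$ pairs $(i,A)$ with $i\in A$.

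The edges, shown in Figure 1, are

$$P\xrightarrow{\;W(A)\;}A\xrightarrow{\;W(A)\;}x_{iA},\qquad P\xrightarrow{\;1\;}x_{iA},\qquad c_{i-1}\xrightarrow{\;1\;}x_{iA}\xrightarrow{\;1\;}c_i .$$

```
                  P ----> A
                   \     /
                    v   v
    c_{i-1} ------> x_{iA} ------> c_i
```

Figure 1: The edges for one pair $(i,A)$. All pairs with the same set $A$ share the edge $P\to A$.

The graph is acyclic: list $P$, then the sets, then $c_0$, the nodes $x_{1A}$, $c_1$, and so on. Since $U$ has no parents, Lemma 1 says that $\mathbf Z$ is feasible iff, in $\mathcal G-\mathbf Z$, the node $U$ reaches $T$ and $P$ does not. We show that

$$\min_{\mathbf Z\text{ feasible}}\varphi(\mathbf Z)=N+\tau. \tag{1}$$

**From a cover to an intervention.** Let $K$ be a cover. Delete $P\to A$ for each $A\in K$. For each pair $(i,A)$, delete $P\to x_{iA}$ if $A\in K$, and delete $x_{iA}\to c_i$ otherwise. The cost is $N+W(K)$.

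Besides itself, $P$ now reaches only the sets $A\notin K$ and their nodes $x_{iA}$, which have lost their only outgoing edge. For each $i$ there is a set $A\in K$ containing $i$, and $c_{i-1}\to x_{iA}\to c_i$ survives. So $U$ reaches $T$ and $P$ does not.

**From an intervention to a cover.** Let $\mathbf Z$ be feasible. A surviving directed path from $U$ to $T$ must have the form

$$c_0\to x_{1A_1}\to c_1\to\cdots\to x_{nA_n}\to c_n ,$$

so $K=\{A_1,\dots,A_n\}$ is a cover. Consider the two-edge paths

$$\begin{aligned}
&P\to x_{iA}\to c_i &&\text{for each of the $N$ pairs } (i,A),\\
&P\to A\to x_{iA} &&\text{for each } A\in K, \text{ using one index } i \text{ with } A_i=A .
\end{aligned}$$

These paths are pairwise edge-disjoint. Each ends on the surviving path, so $\mathbf Z$ contains an edge of each; otherwise $P$ would reach $T$. Either edge of a path of the first kind costs 1, and either edge of a path of the second kind costs $W(A)$. Hence $\varphi(\mathbf Z)\ge N+W(K)$.

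This proves (1). The construction takes polynomial time. Take $W\equiv1$ and $B=N+k$, and apply Corollary 1. □

The hardness theorem in [2] is phrased as a chain of reductions through two further problems. In each, the input is a DAG with edge costs, three distinct terminals and a budget.

**DAG-CPMC**: given terminals $s_1,s_2,t$, can edges be deleted within the budget so that $s_1$ reaches $s_2$ but not $t$?

**DAG-OMC**: given terminals $s,t,u$, where $u$ has no parents, can edges be deleted within the budget so that $u$ reaches $t$ but $s$ does not?

Our proof needs neither problem, but the chain follows from it in a few lines, given in Appendix A.

## 6 Conclusion

We derived the NP-completeness of Minimal-Cost Intervention directly from Set Cover. With many essential variables, three layers suffice. With one essential variable, an edge from the proxy to every branch gives the exact formula (1), whose lower bound is a list of disjoint two-edge paths. The same argument shows that the problem stays hard when every deletion has the same cost.

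## References

[1] Shiri Chechik, M. P. Johnson, Merav Parter, and David Peleg. *Secluded Connectivity Problems*. 2012. arXiv: 1212.6176.

[2] Yiyou Chen, Yizuo Chen, Siyan Dong, and Haiying Huang. *Minimal-Cost Intervention for Fairness*. Manuscript, University of California, Los Angeles.

[3] Qi Duan. *Directed Reachability-Preserving Minimum Edge Cut: Approximation and Planar Hardness*. 2026. arXiv: 2606.18225.

[4] Qi Duan, Haadi Jafarian, Ehab Al-Shaer, and Jinhui Xu. *On DDoS Attack Related Minimum Cut Problems*. 2014. arXiv: 1412.3359.

[5] Qi Duan and Jinhui Xu. "On the connectivity preserving minimum cut problem". In: *Journal of Computer and System Sciences* 80.4 (2014), pp. 837–848. arXiv: 1309.6689.

[6] Richard M. Karp. "Reducibility among combinatorial problems". In: *Complexity of Computer Computations*. Plenum Press, 1972, pp. 85–103.

[7] Niki Kilbertus et al. "Avoiding Discrimination through Causal Reasoning". In: *Advances in Neural Information Processing Systems*. 2017.

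[8] Stefan Kratsch, Marcin Pilipczuk, Michał Pilipczuk, and Magnus Wahlström. *Fixed-parameter tractability of multicut in directed acyclic graphs*. 2012. arXiv: 1202.5749.

## A Appendix: The Chain of Reductions

**Theorem 3** (Theorem 2 of [2])**.**

$$\textbf{SET-COVER}\le_P\textbf{DAG-CPMC}\le_P\textbf{DAG-OMC}\le_P\textbf{MIN-COST INTERVENTION}.$$

*Proof.* **SET-COVER $\le_P$ DAG-CPMC**: reverse every edge of the graph in Section 5 and put $(s_1,s_2,t)=(T,U,P)$. The requirement that $s_1$ reaches $s_2$ but not $t$ says that, before the reversal, $U$ reaches $T$ and $P$ does not. By (1), this can be achieved within budget $N+k$ iff $\tau\le k$.

**DAG-CPMC $\le_P$ DAG-OMC**: given any instance, reverse every edge, and add a new node $u$ with an edge $u\to s_2$ of cost 1. With the same budget, require that $u$ reaches $s_1$ and $t$ does not. No solution deletes the new edge, and no directed path from $t$ uses it. The two instances therefore have the same solutions, up to reversal, at the same costs.

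**DAG-OMC $\le_P$ MIN-COST INTERVENTION**: keep the graph, costs and budget, and put $\mathbf P=\{s\}$, $T=t$, $\mathbf U=\{u\}$. The only ancestor of $u$ is $u$ itself, so by Lemma 1 the two instances have the same solutions. □
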